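# LARGE DIMENSIONAL ANALYSIS OF MARONNA'S ITERATION WITH INVISIBLE GAUSSIAN OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the dimension $N$ and the sample size $n$ are proportional, one trace condition suffices for random outliers to receive the same weight as legitimate samples in Maronna's estimator of scatter. We show that such outliers can still be read off the way in which the fixed-point iteration converges. For two complex Gaussian classes and a smooth, non-flat weight function $u$, we determine the asymptotic spectrum of the Jacobian of the iteration. If the contrast $\kappa$ between the two covariances exceeds $n^{-1/2}$ by a power of $n$, its second eigenvector labels every sample correctly with high probability. In Tyler's iteration started from the sample covariance matrix, the weights of the two classes then move in opposite directions after $O(\kappa^{-1}\log n)$ steps. For covariances that are polynomially close in relative spectral norm, we locate exactly where this mode emerges. The transition is continuous and of order $n^{-1/2}$ if $xu(x)$ has zero curvature at the working point, and discontinuous and of order $(\log n/n)^{1/2}$ otherwise.

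***Index Terms***— Robust estimation, outliers, fixed-point iteration, random matrix theory.

## 1. INTRODUCTION

The M-estimators of scatter of Maronna [1] and Tyler [2] are sample covariance matrices (SCM) with data-dependent weights. When $N/n\to c\in(0,1)$, these weights have simple asymptotic equivalents [3, 4, 5]. Morales-Jimenez, Couillet and McKay [6, 7] computed them in the presence of outliers; see [8, 9] for regularized versions. They found that, if the legitimate samples have covariance $C_N$ and a small fraction of outliers has covariance $D_N$, the fate of the outliers is decided by $\frac1N\operatorname{tr}D_NC_N^{-1}$. They are attenuated when this number exceeds one, and may be amplified when it is smaller.

This leaves a blind spot. On the boundary between the two cases, all weights are asymptotically equal, however different the covariances may be. We call such outliers *invisible*. The estimator is computed by iterating a reweighting map, and it is natural to ask whether this iteration notices the outliers that its limit fails to reject.

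Convergence of the iteration is classical [2, 10, 11]. For outlier-free elliptical data, Tyler's iteration converges linearly when $n\ge KN\log^2N$ [12], a condition since improved to $n\ge KN$ [13], with $K$ a large constant. These guarantees are global, but do not identify the rate. With outliers, the iteration has been studied when the legitimate samples lie in a proper subspace; see [14]. The closest random matrix result is due to Kammoun and Couillet [15]: the quadratic kernel matrix of independent samples with close class covariances behaves as a spiked Wigner matrix. The Jacobian studied here is also a quadratic kernel matrix, but its inner product is defined by the estimator and so depends implicitly on all samples. The ideas of finding masked outliers through eigenvectors of an influence matrix [16], and of clustering from the transient of an iteration [17], are also earlier.

For complex Gaussian classes and smooth weight functions, we obtain three findings. (i) Sufficiently contrasted invisible outliers create one additional slow mode, with an explicit rate, whose signs identify all of them. (ii-a) For nearby covariances and Tyler's weight function, this mode appears through a transition of the Baik–Ben Arous–Péché type [18]. (ii-b) For a generic Maronna weight function, it must first overtake modes localized on a few samples, and then appears abruptly. As a special case, we obtain the local convergence factor of Tyler's iteration on outlier-free data, to second order, for every $c\in(0,1)$.

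## 2. PROBLEM STATEMENT

Let $Y=[y_1,\dots,y_n]\in\mathbb C^{N\times n}$ have independent columns. Of these, $(1-\varepsilon_n)n$ are legitimate, with law $\mathcal{CN}(0,C_N)$, and $\varepsilon_nn$ are outliers, with law $\mathcal{CN}(0,D_N)$. Put $c_n=N/n$, $\Sigma_N=(1-\varepsilon_n)C_N+\varepsilon_nD_N$, and

$$\Delta_N=\sqrt{\varepsilon_n(1-\varepsilon_n)}\,\Sigma_N^{-1/2}(D_N-C_N)\Sigma_N^{-1/2},\quad \kappa_n=\frac1N\operatorname{tr}\Delta_N^2,\quad \theta_n=\frac{(1-c_n)\kappa_n}{1-c_n\kappa_n}.\tag{1}$$

We call $\kappa_n$ the contrast.

**Assumption 1** *As $n\to\infty$, $c_n\to c$ and $\varepsilon_n\to\varepsilon\in(0,1)$, where $0<c<1-\varepsilon$.*

**Assumption 2** *For a constant $K_0$, $0\prec D_N\preceq K_0C_N$. Moreover, $\operatorname{tr}\Delta_N=0$.*

The trace condition says exactly that the equations of [6, Corollary 1], written with $\varepsilon_n$, have a solution with $\tilde\gamma_n=\tilde\alpha_n$. The conditioning of $C_N$ is unrestricted, and the outlier-free case $D_N=C_N$ is allowed.

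Given a weight function $u$, let $\phi(x)=xu(x)$ and $\eta(x)=-xu'(x)/u(x)$.

**Assumption 3** *One of the following holds.*

- *(Tyler) $u(x)=1/x$. We set $x_\star=\eta=1$.*
- *(Maronna) $u$ is positive, continuous and non-increasing on $[0,\infty)$, and $\phi$ is strictly increasing with limit in $(1,c^{-1})$. Near $x_\star=\phi^{-1}(1)$, $u$ is of class $C^3$, and $\eta=\eta(x_\star)\in(0,1)$.*

The estimator is computed by the recursion

$$Z^{t+1}=\frac1n\sum_{i=1}^nu\Big(\frac1Ny_i^\dagger(Z^t)^{-1}y_i\Big)y_iy_i^\dagger.\tag{2}$$

Write $Z^t=\frac1n\sum_ie^{\omega_i^t}y_iy_i^\dagger$, so that $\omega=0$ is the SCM. With $\Omega=\operatorname{diag}(\omega)$ and $P(\omega)=e^{\Omega/2}Y^\dagger(Ye^\Omega Y^\dagger)^{-1}Ye^{\Omega/2}$, the recursion reads

$$\omega^{t+1}=\Phi(\omega^t),\qquad\Phi_i(\omega)=\log u(d_i(\omega)),\qquad d_i(\omega)=e^{-\omega_i}P_{ii}(\omega)/c_n.\tag{3}$$

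Almost surely, there is at most one fixed point $\hat\omega$, provided we impose $\sum_i\hat\omega_i=0$ in Tyler's case. Tyler's iteration converges to it, up to an additive constant, from every start [2, 3, 10, 11]. Differentiation gives

$$\frac{\partial\Phi_i}{\partial\omega_j}=\eta(d_i(\omega))\frac{|P_{ij}(\omega)|^2}{P_{ii}(\omega)}.\tag{4}$$

Our object is the Jacobian $J=D\Phi(\hat\omega)$. It is the product of a nonnegative diagonal matrix and a positive semidefinite one, so its eigenvalues $\rho_1\ge\dots\ge\rho_n$ are nonnegative. In Tyler's case, $\rho_1=1$ reflects scale invariance, and $\rho_2$ is the local convergence factor.

Set $\sigma_i=\sqrt{(1-\varepsilon_n)/\varepsilon_n}$ for outliers and $\sigma_i=-\sqrt{\varepsilon_n/(1-\varepsilon_n)}$ otherwise. The vectors $\mathbf e=\mathbf 1/\sqrt n$ and $\mathbf s=\sigma/\sqrt n$ are orthonormal. Let $\mathbf v$ be a unit eigenvector of $J$ for $\rho_2$, with $\mathbf s^T\mathbf v\ge0$.

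An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. We write $\xi=\tilde O(a_n)$ if, for each $\delta>0$, $\|\xi\|\le n^\delta a_n$ w.o.p. Unmarked norms are Euclidean or spectral.

## 3. MAIN RESULTS

All results are proved in Appendix A.

**Theorem 1 (Slow Mode)** *Under Assumptions 1–3, $\hat\omega$ exists w.o.p., $\max_i|\hat\omega_i+\log x_\star|=\tilde O(n^{-1/2})$, and*

$$J=\eta\big[c_nI+(1-c_n)(\mathbf e\mathbf e^T+\theta_n\mathbf s\mathbf s^T)\big]+\tilde O(n^{-1/2}).\tag{5}$$

*Up to $\tilde O(n^{-1/2})$, we have $\rho_1=\eta$, $\rho_2=\eta(c_n+(1-c_n)\theta_n)$, and $\rho_k=\eta c_n$ for all $k\ge3$. If moreover $\kappa_n\ge n^{-1/2+\delta_0}$ for some $\delta_0>0$, then*

$$\max_i|\sqrt n\,\mathbf v_i-\sigma_i|=\tilde O\big(1/(\kappa_n\sqrt n)\big),\tag{6}$$

*so that w.o.p. the outliers are exactly the samples with $\mathbf v_i>0$.*

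The weights thus respond to $\operatorname{tr}\Delta_N$, while the speed at which they settle responds to $\operatorname{tr}\Delta_N^2$. The latter vanishes only if $D_N=C_N$.

In Tyler's case, the trace condition is merely a normalization. Multiplying the samples by nonzero scalars translates $\omega$ and leaves $J$ unchanged. If $K_0^{-1}C_N\preceq D_N\preceq K_0C_N$, then by monotonicity exactly one $a\in[K_0^{-1},K_0]$ makes $(C_N,aD_N)$ satisfy the trace condition. Our statements on Tyler's Jacobian therefore cover any two complex elliptical classes with comparable scatter matrices, the contrast being computed from $(C_N,aD_N)$.

For Tyler's iteration, the slow mode can be observed without forming $J$.

**Corollary 1 (Direction of the Weights)** *Let Assumptions 1–2 hold, with $u(x)=1/x$ and $\kappa_n\ge n^{-1/2+\delta_0}$. Start (2) from the SCM. For each $q>0$ there is a constant $K_q$ such that, for large $n$ and with probability at least $1-n^{-q}$,*

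$$\operatorname{sign}(\omega_i^{t+1}-\omega_i^t)=\pm\operatorname{sign}(\sigma_i)\quad\text{for all }i\tag{7}$$

*and all $t\ge K_q\kappa_n^{-1}\log n$, the sign $\pm$ depending on neither $i$ nor $t$. Also, w.o.p., for Lebesgue-almost every start $\omega^0$, (7) holds for all sufficiently large $t$.*

For a fixed contrast, $O(\log n)$ ordinary iterations therefore separate the classes without error. If $\varepsilon<1/2$, the outliers form the smaller group.

We now determine where the slow mode emerges. The answer depends on $\phi''(x_\star)$.

**Theorem 2 (Continuous Transition)** *Let Assumptions 1–3 hold with $\phi''(x_\star)=0$, as in Tyler's case. Suppose that $\|\Delta_N\|\le n^{-\delta_0}$ for some $\delta_0>0$, and $\sqrt n\,\theta_n\to\lambda\in[0,\infty)$. Then, in probability,*

$$\sqrt n\,\frac{\rho_2-\eta c_n}{\eta(1-c)}\to\begin{cases}2,&\lambda\le1,\\ \lambda+\lambda^{-1},&\lambda>1,\end{cases}\qquad(\mathbf s^T\mathbf v)^2\to\begin{cases}0,&\lambda\le1,\\1-\lambda^{-2},&\lambda>1.\end{cases}$$

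In particular, on outlier-free complex elliptical data, the local convergence factor of Tyler's iteration is

$$\rho_2=\frac Nn+\Big(1-\frac Nn\Big)\frac{2+o_P(1)}{\sqrt n}.\tag{8}$$

**Theorem 3 (Discontinuous Transition)** *Let Assumptions 1–3 hold with $\phi''(x_\star)\ne0$. Suppose that $\|\Delta_N\|\le n^{-\delta_0}$ for some $\delta_0>0$, and $\sqrt{n/\log n}\;\theta_n\to b\in[0,\infty)$. Then, in probability,*

$$\sqrt{\frac n{\log n}}\,\frac{\rho_2-\eta c_n}{\eta(1-c)}\to\max(b,b_\star),\qquad b_\star=\frac{x_\star^2|\phi''(x_\star)|}{\eta(1-\eta c)}\sqrt{\frac{2c}{1-c}}.$$

*If $b>b_\star$, then $\mathbf s^T\mathbf v\to1$. If $b<b_\star$, then $\mathbf s^T\mathbf v\to0$ and, for each $\delta>0$, the $\lceil n^\delta\rceil$ largest of the $\mathbf v_i^2$ sum to $1-o_P(1)$.*

Two comments are in order.

- The two theorems differ because of the diagonal $J_{ii}=-c_nd_i^2u'(d_i)$. When $\phi''(x_\star)\neq0$, it has Gaussian fluctuations of order $n^{-1/2}$, whose extremes trap the slow mode. Localization by a random diagonal is known for deformed Wigner matrices [19].
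- In [6], a Huber form is preferred to a Tyler form because it does not amplify outliers. For exposing invisible outliers through $J$, Tyler's function has the advantage: its threshold is smaller, by a factor of order $\sqrt{\log n}$, than that of any function covered by Theorem 3. If $u$ is constant near $x_\star$, a multiple of the SCM is w.o.p. an exact fixed point, with $J=0$. The Huber function used in [6] has a kink at $x_\star$ and is not covered here.

## 4. NUMERICAL DISCUSSION

The following values come from inserting finite parameters into the limiting formulas. They are not simulations.

Take $c=\varepsilon=.2$, $C_N=\operatorname{diag}(.8I,1.2I)$ and $D_N=\operatorname{diag}(1.8I,.2I)$, with blocks of equal size. The two classes have the same asymptotic norms and weights. Here $\kappa_n=.16$, so Tyler's iteration has $\rho_2\simeq.306$, against $.2$ for the bulk. For large $n$, the outlier mode gains a factor of about $1.5$ over the others at each step.

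Next consider the example of [6]: $[C_N]_{ij}=.9^{|i-j|}$, $D_N=I_N$, $c=.2$ and $\varepsilon=.05$. Szegő's theorem gives $a\simeq.108$, $\kappa_n\simeq.025$ and $\theta_n\simeq.020$. Tyler's threshold then corresponds to $n\simeq2500$. At $n=10^4$, the predicted squared overlap is about $.75$.

Finally, for $u(x)=(1+t)/(t+x)$, we have $b_\star=\frac{2t}{1+t-c}\sqrt{2c/(1-c)}$. This is $1.89$ for $(t,c)=(1,.5)$, but only $.16$ for $(t,c)=(.1,.2)$. Close to Tyler's function, the regime of Theorem 3 should thus be expected only at extremely large $n$.

## 5. CONCLUSION

In the two-class complex Gaussian model, invisible outliers of sufficient contrast determine the second eigenvector of Maronna's iteration. We have computed the corresponding rate and, for nearby covariances, the exact contrast at which this happens. Deterministic outliers, general light-tailed entries and weight functions with a kink at the working point remain open.

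## A. PROOFS OF THE RESULTS

### A.1. Preliminaries

We write $c,\kappa,\theta,\Delta$ for $c_n,\kappa_n,\theta_n,\Delta_N$, and $K$ for constants independent of $n$. Put $\tau=\frac1n\operatorname{tr}$, $\Pi=I-\mathbf e\mathbf e^T$, $D_x=\operatorname{diag}(x)$ and $S=D_\sigma$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. For Hadamard products, both $\|H\circ H'\|$ and $\|H\circ H'\|_\infty$ are at most $\|H\|\|H'\|$. Lipschitz constants refer to Frobenius norms.

Replacing $u(x)$ by $x_\star u(x_\star x)$ only translates $\omega$, so we assume $x_\star=1$. Since $P(\omega)$ depends only on the row space of $Y$, we may take

$$y_i=C_i^{1/2}x_i,\qquad C_i=I+\sigma_i\Delta,$$

where $X=[x_1,\dots,x_n]$ has i.i.d. $\mathcal{CN}(0,1/n)$ entries. The two values $C_+$ (outliers) and $C_-$ of $C_i$ are bounded and have trace $N$, and $C_-\succeq I/(1+K_0)$. Hence $1-\theta\ge1-\kappa=\frac1N\operatorname{tr}C_+C_-\ge1/(1+K_0)$.

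With $P=P(0)$, $\varsigma=\sqrt{c(1-c)}$ and $\beta=(1-2c)/\varsigma$, define

$$V=(P-cI)/\varsigma,\quad A=V\circ\bar V,\qquad\text{so that}\quad V^2=I+\beta V,\quad\operatorname{tr}V=0.\tag{9}$$

Let $\mathbf q$ be the vector of diagonal entries of $V$. Let $V_0,A_0$ be built from $X$ as $V,A$ are from $Y$. The derivative of $P(\cdot)$ in the direction $z$ is

$$\tfrac12(D_zP+PD_z)-PD_zP.\tag{10}$$

Thus $\|P(\omega+z)-P(\omega)\|\le2\|z\|_\infty$ and $\|P(\omega+z)-P(\omega)\|_F\le2\|z\|$. The first-order Taylor remainder has norm $O(\|z\|_\infty^2)$.

Since $c<1-\varepsilon$, the usual Gaussian bounds, applied to the legitimate columns, show that w.o.p. the singular values of $X$ and $Y$ lie in $[1/K,K]$. Call this event $\mathcal G_0$. Likewise, $Q=(YY^\dagger)^{-1}$ has $E\|Q\|^p=O(1)$ for each fixed $p$.

**Lemma 1** *On $\mathcal G_0$, the matrices $V$, $V_0$ and $P(\omega)$, for $\|\omega\|_\infty\le1$, are $K$-Lipschitz in $X$. The matrix $V-V_0$ has norm at most $K\|\Delta\|$ and is $K\|\Delta\|$-Lipschitz.*

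*Proof.* On $\mathcal G_0$, $P(\omega)=p(Ye^{\Omega/2})$, where $p(Y)=g(Y^\dagger Y)$ for a fixed $g\in C_c^\infty((0,\infty))$. By Fourier inversion and Duhamel's formula, on sets of bounded spectral norm, $Dp$ is bounded for both the spectral and Frobenius norms, and $\|D^2p[H,H']\|_F\le K\|H\|_F\|H'\|$. The linear map $X\mapsto Y-X$ has norm at most $K\|\Delta\|$ for both norms. Hence $p(Y)-p(X)$ and its derivative are $O(\|\Delta\|)$ on the convex set $\{\|X\|\le K\}$. ∎

If $f(X)$ is $L$-Lipschitz on a w.o.p. event $\mathcal G$, Gaussian concentration [20], applied to a Lipschitz extension, gives

$$\Pr\big(\mathcal G,\ |f-E[f\mid\mathcal G]|>Lt/\sqrt n\big)\le Ke^{-t^2/K}.\tag{11}$$

Below, $\mathcal G$ is obtained by imposing previously proved estimates with a slack $n^\delta$, for arbitrarily small $\delta$; this is the meaning of "$\tilde O(L)$-Lipschitz". Such events are invariant under permutations within each class, and under all permutations when only $V_0$ is involved. For polynomially bounded quantities, conditioning on $\mathcal G$ changes expectations by less than any power of $n$.

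We also use the following inequality, in the spirit of [21]:

$$\|T\|\le K\log n\ \max_{I,I'}\frac{|\mathbf 1_I^TT\mathbf 1_{I'}|}{\sqrt{|I||I'|}}.\tag{12}$$

To see it, write a nonnegative unit vector with ordered entries $a_1\ge a_2\ge\cdots$ as $\sum_k(a_k-a_{k+1})\mathbf 1_{I_k}$, with $|I_k|=k$, and note that $\sum_k(a_k-a_{k+1})\sqrt k\le\sum_ka_k/\sqrt k\le\sqrt{1+\log n}$.

**Lemma 2** *Suppose that the following hypotheses hold on such an event $\mathcal G$.*

*(a) If $f(X)\in\mathbb C^n$ is $L$-Lipschitz, has norm at most $L$, and is equivariant under permutations within classes, then $\|f\|_\infty=\tilde O(L/\sqrt n)$.*

*(b) If Hermitian matrices $H,H'$ have norms and Lipschitz constants at most $L$ and $K$ respectively, then $H\circ\bar H'=E[H\circ\bar H'\mid\mathcal G]+\tilde O(L/\sqrt n)$.*

*Proof.* (a) The vector $E[f\mid\mathcal G]$ is constant on each class and has norm at most $L$, so its entries are $O(L/\sqrt n)$. Apply (11).

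(b) The function $\mathbf 1_I^T(H\circ\bar H')\mathbf 1_{I'}=\operatorname{tr}(D_{\mathbf 1_I}HD_{\mathbf 1_{I'}}H')$ is $KL\min(|I|,|I'|)^{1/2}$-Lipschitz. At most $n^{2m}$ pairs of nonempty sets have $\max(|I|,|I'|)=m$. Apply (11) to them with $t=n^\delta\sqrt m$, then use (12). ∎

### A.2. The unweighted matrix

**Proposition 1** *We have $\max_{i,j}|V_{ij}|=\tilde O(n^{-1/2})$ and $A=\mathbf e\mathbf e^T+\theta\mathbf s\mathbf s^T+\tilde O(n^{-1/2})$. Both $A-A_0-\theta\mathbf s\mathbf s^T$ and $\max_i|(V-V_0)_{ii}|$ are $\tilde O(\|\Delta\|n^{-1/2}+n^{-1})$.*

*Proof.* Put $R=QYSY^\dagger Q$, so that $\|R\|\le K\|Q\|$. For deterministic bounded $B$, Gaussian integration by parts in $y_i$ gives

$$E[y_i^\dagger BQy_i]=E[\tau(C_iBQ)(1-P_{ii})],\tag{13}$$

$$E[y_i^\dagger BRy_i]=E\big[\tau(C_iBR)(1-P_{ii})+\tau(C_iBQ)(\sigma_iP_{ii}-(PSP)_{ii})\big].\tag{14}$$

The class averages of $P_{ii}$ and $(PSP)_{ii}$ are bounded, and $Kn^{-1/2}$-Lipschitz on $\mathcal G_0$. Their variances are therefore $O(n^{-2})$. After averaging (13) or (14) over a class, we may thus factor the expectations, with error $O(1/n)$. Write $\approx$ for equality up to such an error.

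Let $p_i=EP_{ii}$, which depends only on the class. With $B=I$, (13) gives $p_i\approx(1-p_i)E\tau(C_iQ)$, whence $1-p_i\ge1/K$. So $\tilde C=\frac1n\sum_i(1-p_i)C_i$ has a bounded inverse. Averaging (13) over all $i$, with $\tilde C^{-1}B$ in place of $B$, gives $E\tau(BQ)\approx\tau(\tilde C^{-1}B)$.

For the class with the larger $p_i$, we have $\tilde C\succeq(1-p_i)I$, and hence $p_i\le\tau(C_i)+O(1/n)=c+O(1/n)$. The $p_i$ average to $c$. Consequently $p_i\approx c$ for both classes, and $E\tau(BQ)\approx\tau(B)/(1-c)$.

Now set $\xi=E\tau(S^2P-SPSP)/(1-c)$ and $r=(1-c)E\tau(\Delta R)$. Average, in turn, (13) with $B=\Delta$ and weights $\sigma_i$, (14) with $B=\Delta$ and unit weights, and (14) with $B=I$ and weights $\sigma_i$. Using $\operatorname{tr}\Delta=0$, we get

$$E\tau(\Delta QYSY^\dagger)\approx c\kappa,\qquad E\tau(\Delta QYSY^\dagger)\approx r+c\kappa\xi,\qquad c-(1-c)\xi\approx r+c\xi.$$

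Thus $\xi\approx c(1-\kappa)/(1-c\kappa)$, and $E\,\mathbf s^TA\mathbf s=E\tau(SVSV)\approx1-\xi/c\approx\theta$.

We have shown that $EV_{ii}\approx0$. For $i\ne j$, $EV_{ij}=0$ by invariance under the phases of the samples. The entrywise claims now follow from Lemma 1 and (11).

By exchangeability, $EA$ is a symmetric block-constant matrix plus a diagonal matrix of norm $\tilde O(1/n)$. The former has range in $\operatorname{span}(\mathbf e,\mathbf s)$. By (9), $A\mathbf 1=\mathbf 1+\beta\mathbf q$, so $EA\,\mathbf e\approx\mathbf e$. Hence $EA=\mathbf e\mathbf e^T+\theta\mathbf s\mathbf s^T+\tilde O(1/n)$, and the same holds for $A_0$ with $\theta=0$. Apply Lemma 2(b) to $A$ and to $A-A_0=\operatorname{Re}[(V-V_0)\circ\overline{(V+V_0)}]$. ∎

### A.3. Proof of Theorem 1

Let $W_\star$ be the bracket in (5). By Proposition 1,

$$W=P\circ\bar P/c=cI+(1-c)A+2\varsigma D_{\mathbf q}=W_\star+\tilde O(n^{-1/2}),$$

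and $\|\Phi(0)\|_\infty=\tilde O(n^{-1/2})$. Fix $\delta\in(0,1/4)$ and let $\mathcal B=\{\|\omega\|_\infty\le n^{-1/2+\delta}\}$. By (4) and (10), w.o.p. and uniformly on $\mathcal B$,

$$\|D\Phi-\eta W\|+\|D\Phi-\eta W\|_\infty\le Kn^{-1/2+\delta}.\tag{15}$$

Let $\Pi_u=\Pi$ in Tyler's case and $\Pi_u=I$ otherwise. Then $\|\eta\Pi_uW_\star\|\le1-1/K$. The inverse of $I-\eta\Pi_uW_\star$ is a bounded combination of $I$, $\mathbf e\mathbf e^T$ and $\mathbf s\mathbf s^T$. Since $\|\cdot\|_\infty\le\sqrt n\|\cdot\|$, it follows that

$$\|(I-\eta\Pi_uW)^{-1}\|_\infty=\tilde O(1).\tag{16}$$

By (15) and (16), the map $\omega\mapsto(I-\eta\Pi_uW)^{-1}\Pi_u(\Phi(\omega)-\eta W\omega)$ sends $\mathcal B$ into itself w.o.p. Brouwer's theorem gives $\omega\in\mathcal B$ with $\omega=\Pi_u\Phi(\omega)$. In Tyler's case, this means that the $P_{ii}(\omega)$ are all equal. They sum to $N$, so again $\Phi(\omega)=\omega$. Hence $\|\hat\omega\|_\infty=\tilde O(n^{-1/2})$, and (15) proves (5).

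Put $\hat P=P(\hat\omega)$, $d_i=d_i(\hat\omega)$ and $G=\operatorname{diag}(\eta(d_i)/\hat P_{ii})=(\eta/c)I+\tilde O(n^{-1/2})$. The matrix $\hat J=G^{-1/2}JG^{1/2}$ is symmetric and also satisfies (5), which gives the eigenvalues. Its unit eigenvector $\hat{\mathbf v}\propto G^{-1/2}\mathbf v$ has $\hat{\mathbf v}_i=\mathbf v_i(1+\tilde O(n^{-1/2}))$. We may therefore work with $\hat{\mathbf v}$, here and in Section A.6.

Let $\gamma=1/(\kappa\sqrt n)\le n^{-\delta_0}$. The eigenvalue $\rho_2$ is separated from the others by $\kappa/K$, so $\|\hat{\mathbf v}-\mathbf s\|=\tilde O(\gamma)$. Suppose that $\|\hat{\mathbf v}\|_\infty=\tilde O(m)$ for some $m\ge n^{-1/2}$, as is true for $m=1$.

On $\mathcal B$, the map $\Pi_u\Phi$ is a uniform Euclidean contraction by (15), and is $K$-Lipschitz in $X$. Thus $\hat\omega$, $\hat P$ and $G$ are $K$-Lipschitz in $X$, and so is the diagonal of $\hat J$. The off-diagonal part of $\hat J$ is $\tilde O(n^{-1/2})$-Lipschitz, because $\max_{i\ne j}|\hat P_{ij}|=\tilde O(n^{-1/2})$. For two samples $X,X'$ in the good event, the spectral gap therefore gives

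$$\|\hat{\mathbf v}-\hat{\mathbf v}'\|\le K\kappa^{-1}\|(\hat J-\hat J')\hat{\mathbf v}\|\le\tilde O(m/\kappa)\,\|X-X'\|_F.$$

As $\gamma\le m/\kappa$, Lemma 2(a) applies to $\hat{\mathbf v}-\mathbf s$ and yields $\|\hat{\mathbf v}-\mathbf s\|_\infty=\tilde O(m\gamma)$. We may then replace $m$ by $\max(m\gamma,n^{-1/2})$. After a bounded number of steps $m=n^{-1/2}$, and (6) follows. ∎

### A.4. Proof of Corollary 1

We use Koenigs' linearization argument. On $\mathbf e^\perp$, put $\Psi(z)=\Pi(\Phi(\hat\omega+z)-\hat\omega)$. Since $\Phi$ commutes with adding constants, $z^t=\Pi(\omega^t-\hat\omega)$ satisfies $z^{t+1}=\Psi(z^t)$.

Both $\Psi$ and $J$ depend only on the directions $x_i/\|x_i\|$. Condition on directions for which the conclusions of Theorem 1 on $J$ hold. Then $J$ is symmetric and $\rho=\rho_2\in[1/K,1-1/K]$. On $\mathbf e^\perp$, $\|(J/\rho)^t-\mathbf v\mathbf v^T\|\le e^{-\kappa t/K}$.

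The matrix (4) is stochastic, so $\Psi$ preserves the convex set $\mathcal U=\{z\perp\mathbf e:\max_iz_i-\min_iz_i\le n^{-1/3}\}$. On $\mathcal U$, (10) gives $\|D\Phi(\hat\omega+z)-J\|\le K\|z\|_\infty$. Orbits in $\mathcal U$ thus decay geometrically, and $\sum_t\|z^t\|_\infty\le Kn^{-1/3}\log n$. It follows that

$$\|z^t\|\le K\rho^t\|z^0\|,\qquad\|\rho^{-t}D\Psi^t-(J/\rho)^t\|\le1/2.\tag{17}$$

The remainders $r^k=z^{k+1}-Jz^k$ satisfy $\|r^k\|\le K\|z^k\|^2\le Kn\rho^{2k}$. Summing the linear recursion gives

$$\rho^{-t}z^t=\chi(z^0)\mathbf v+O(ne^{-\kappa t/K}),\qquad\chi(z^0)=\mathbf v^T\Big(z^0+\sum_{k\ge0}\rho^{-k-1}r^k\Big).$$

Consequently,

$$\omega^{t+1}-\omega^t=(J-I)z^t+O(\|z^t\|^2)=\rho^t\big[(\rho-1)\chi(z^0)\mathbf v+O(ne^{-\kappa t/K})\big].$$

By (6), this proves (7) for $t\ge K_q\kappa^{-1}\log n$, provided that $z^0\in\mathcal U$ and $|\chi(z^0)|\ge n^{-q-1}$.

When $\omega^0=0$, the first condition holds w.o.p. by Theorem 1. For the second, given the directions, $z^0$ is a translate of $\Pi\ell$, where the $\ell_i=\log(n\|x_i\|^2)$ are i.i.d. with density $\exp(N\ell_i-e^{\ell_i})/(N-1)!$. Each score $N-e^{\ell_i}$ has variance $N$, so the joint density $p$ satisfies $\int|\partial_{\mathbf v}p|\le\sqrt N$.

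By (17), $\chi$ increases along $\mathbf v$ with slope at least $1/2$ on $\mathcal U$. The set $\{z\in\mathcal U:|\chi(z)|<n^{-q-1}\}$ therefore meets each line parallel to $\mathbf v$ in length at most $4n^{-q-1}$. On each such line, $\sup p\le\int|\partial_{\mathbf v}p|$. By Fubini's theorem, the set has probability at most $4n^{-q-1}\sqrt N=o(n^{-q})$.

For the last assertion, fix $n$ and the data. The series defining $\chi$ converges uniformly in a complex neighborhood of $0$, so $\chi$ is analytic there, and nonzero by (17). Every orbit converges to $0$. The identity $\chi=\rho^{-t}\chi\circ\Psi^t$ thus extends $\chi$ analytically to $\mathbf e^\perp$. Its zero set has measure zero, and off this set (7) eventually holds. ∎

### A.5. The noise matrix

**Proposition 2** *Let $M=\sqrt n\,\Pi A_0\Pi$. In probability, $\|M\|\to2$, and the spectral measure of $M$ at $\mathbf s$ converges weakly to the semicircle law $\mu$ on $[-2,2]$.*

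*Proof.* We drop the index $0$. The law of $V$ is invariant under unitary conjugation. We integrate by parts on the unitary group, as for Schwinger–Dyson equations [20] and in semigroup proofs of matrix concentration [22].

*Step 1: an exact identity.* Let $(E_a)$ be an orthonormal basis of the Hermitian matrices. Let $\partial_a$ be the derivative along $V\mapsto e^{\imath tE_a}Ve^{-\imath tE_a}$, and $\mathcal L=\sum_a\partial_a^2$.

For real $x,y\perp\mathbf e$, we have $x^TMy=\sqrt n\operatorname{tr}(D_xVD_yV)$ and $\operatorname{tr}D_x=\operatorname{tr}D_y=0$. The identity $\sum_aE_aBE_a=(\operatorname{tr}B)I$ gives $\mathcal LV=-2nV$ and

$$\sum_a\operatorname{tr}(D_x\,\partial_aV\,D_y\,\partial_aV)=-2(x^T\mathbf q)(y^T\mathbf q).$$

Hence $-\mathcal LM/(4n)=M+\mathcal E$, where $\mathcal E=n^{-1/2}\mathbf q\mathbf q^T=\tilde O(n^{-1/2})$. For smooth $f$, integration by parts yields

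$$E\operatorname{tr}[(M+\mathcal E)f(M)]=\frac1{4n}\sum_aE\operatorname{tr}[\partial_aM\,\partial_af(M)].\tag{18}$$

*Step 2: the covariance operator.* Put $\Gamma(B)=\frac1{4n}\sum_a\partial_aM\,B\,\partial_aM$. Let $g$ be deterministic, with supremum and Lipschitz constant $O(\log^2n)$, and let $\langle g\rangle=E\tau(g(M))$. We claim that

$$\Gamma(g(M))=\langle g\rangle\Pi+\tilde O(n^{-1/2}).\tag{19}$$

We may take $g$ real and replace $g(M)$ by $B=\Pi g(M)\Pi$. The entries of $V$ are $\tilde O(n^{-1/2})$, so $M$, and hence $B$, is $\tilde O(1)$-Lipschitz. By exchangeability, $EB$ is a multiple of $\Pi$. Then (11) gives

$$\max_{i,j}|B_{ij}-\langle g\rangle\delta_{ij}|+|\mathbf s^TB\mathbf s-\langle g\rangle|=\tilde O(n^{-1/2}).\tag{20}$$

Let $x\perp\mathbf e$ be a real unit vector. For real $y\perp\mathbf e$, put $R=D_xVD_y+D_yVD_x$. Then $x^T\partial_aM\,y=\imath\sqrt n\operatorname{tr}(E_a[V,R])$, so by (9),

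$$x^T\Gamma(yy^T)x=\tfrac14\|[V,R]\|_F^2=\tfrac12\operatorname{tr}(R^2+\beta VR^2-VRVR).$$

Expand this and extend it linearly from $yy^T$ to $B$. Writing $B_d$ for the diagonal part of $B$, $F=B\circ V$, $H=D_xVD_x$ and $Z=VD_xV$, we obtain

$$\begin{aligned}x^T\Gamma(B)x={}&\operatorname{tr}(D_x^2VB_dV)+\operatorname{tr}(HF)-\operatorname{tr}(HVFV)-\sum_{j,k}|Z_{jk}|^2B_{jk}\\&+\tfrac\beta2\big[\operatorname{tr}(HVB_dV)+\operatorname{tr}(D_x^2VFV)+2\operatorname{Re}\operatorname{tr}(ZD_xF)\big].\end{aligned}$$

By (9) and (20), the first term is $\langle g\rangle+\tilde O(n^{-1/2})$. The other six are $\tilde O(n^{-1/2})$, uniformly in $x$, for the following reasons.

- We have $\|F\|_F+\|Z\|_F=\tilde O(1)$ and $\|H\|_F+\|D_xF\|_F=\tilde O(n^{-1/2})$. This handles $\operatorname{tr}(HF)$, $\operatorname{tr}(HVFV)$ and $\operatorname{tr}(ZD_xF)$.
- Since $Z_{jj}=(Ax)_j$, (20) shows that the double sum is $\langle g\rangle\|Ax\|^2+\tilde O(n^{-1/2})$. By Proposition 1, $\|A\Pi\|=\tilde O(n^{-1/2})$.
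- The nuclear norm of $H$ is bounded. So $\operatorname{tr}(HVB_dV)$ equals $\langle g\rangle(\sum_ix_i^2V_{ii}+\beta x^TAx)$ up to $\tilde O(n^{-1/2})$, and both of these terms are small enough.
- The diagonal of $VFV$ is an equivariant vector whose norm and Lipschitz constant are $\tilde O(1)$. Its entries are $\tilde O(n^{-1/2})$ by Lemma 2(a). This handles $\operatorname{tr}(D_x^2VFV)$.

This proves (19). All the quantities involved are polynomially bounded, so (19) may be used inside expectations.

*Step 3: the semicircle law.* Let $\varphi(t)=E\tau(e^{\imath tM})$. By (18), (19) and Duhamel's formula,

$$\varphi'(t)=-\int_0^t\varphi(w)\varphi(t-w)\,dw+O(n^{-1/3}),\qquad0\le t\le\log n.$$

The Fourier transform $\varphi_\mu$ of $\mu$ solves this equation without error. Gronwall's lemma gives $|\varphi(t)-\varphi_\mu(t)|\le Kn^{-1/3}e^{2|t|}$, which is $O(n^{-1/8})$ for $|t|\le\frac1{10}\log n$. By Fourier inversion, each fixed $\psi\in C_c^\infty(\mathbb R)$ satisfies

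$$\langle\psi\rangle=\textstyle\int\psi\,d\mu+O(\log^{-2}n).\tag{21}$$

With (20), this proves the claim on the spectral measure.

*Step 4: the edge.* Fix $2<\ell<\ell'$. Let $f=n^{2\vartheta}$, where $\vartheta$ is smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,\ell]$ and $\vartheta=1$ on $[\ell',\infty)$. Then $f'\le Tf$, with $T=K\log n$.

Define $h(y)=\min(T,(\ell-y)^{-1})$ for $y<\ell$, and $h(y)=T$ otherwise. For $y\le x$, the divided difference $f[x,y]$ vanishes if $x\le\ell$, and is at most $f(x)h(y)$ otherwise. Using (21) with a cutoff supported in $(-\ell,\ell)$ and equal to one on $[-2,2]$, we get

$$\langle h\rangle\le\int\frac{d\mu(y)}{\ell-y}+o(1)=\frac{\ell-\sqrt{\ell^2-4}}2+o(1).$$

The limit is less than one, so $\|\Gamma(h(M))\|\le1$ w.o.p., by (19).

Let $(m_j,w_j)$ be the eigenpairs of $M$, and $\mathcal N=\sum_{m_j>\ell}f(m_j)$. The right side of (18) is

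$$\frac1{4n}E\sum_{a,j,k}(w_j^T\partial_aM\,w_k)^2f[m_j,m_k]\le2E\sum_{m_j>\ell}f(m_j)\,w_j^T\Gamma(h(M))w_j\le2E\mathcal N+1.$$

Since $\|M\|+\|\mathcal E\|\le K\sqrt n$ always, the left side is at least $(\ell-o(1))E\mathcal N-Kn^{3/2}$. Therefore $E\mathcal N\le Kn^{3/2}$, and $\Pr(\max_jm_j\ge\ell')\le Kn^{-1/2}$. The same argument applies to $-M$. ∎

### A.6. Proofs of Theorems 2 and 3

In both theorems $\theta=\tilde O(n^{-1/2})$. We may assume $\delta_0\le1/4$, and write $\simeq$ for equality up to $\tilde O(n^{-1/2-\delta_0})$.

*Step 1: a uniform bound.* The vector $\hat\omega$ depends on the data, so we need an estimate valid for all $\omega$ at once. With $T(\omega)=(V_0D_\omega V_0)\circ\bar V_0$, we claim that

$$\sup_{\|\omega\|_\infty\le1}\|\Pi T(\omega)\Pi\|=\tilde O(n^{-1/4}).\tag{22}$$

By convexity, it suffices to consider $\omega\in\{\pm1\}^n$. By exchangeability, $ET_{ij}=a\sum_k\omega_k+a'\omega_i+a''\omega_j$ for $i\ne j$, with $a,a',a''=\tilde O(n^{-3/2})$. Compression by $\Pi$ annihilates a matrix all of whose entries have this form. The remaining diagonal matrix is $\tilde O(n^{-1/2})$, and so is $\Pi(ET)\Pi$.

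We apply (12) to $T-ET$. Its rows and columns have norm $\tilde O(n^{-1/2})$, uniformly in $\omega$. This bounds the ratio in (12) by $\tilde O(n^{-1/4})$ when $\min(|I|,|I'|)\le\sqrt n$. For larger sets, use the Lipschitz bound from the proof of Lemma 2(b), and (11) with $t=K\sqrt n$. A union bound over the at most $8^n$ triples $(I,I',\omega)$ bounds the ratio by $K\max(|I|,|I'|)^{-1/2}\le Kn^{-1/4}$. This proves (22).

*Step 2: reduction of the Jacobian.* Build $\hat V,\hat A$ from $\hat P$ as in (9). By (10), with $\Omega=D_{\hat\omega}$,

$$\hat A=A+2\operatorname{Re}\big[\big(\varsigma\Omega+(\tfrac12-c)(\Omega V+V\Omega)-\varsigma V\Omega V\big)\circ\bar V\big]+\tilde O(1/n).$$

By Lemma 1, replacing $V$ by $V_0$ in the bracket costs $\tilde O(\|\Delta\|n^{-1/2})$. The bracket then becomes a combination of $\Omega\circ\bar V_0$, $\Omega A_0$, $A_0\Omega$ and $T(\hat\omega)$. After compression by $\Pi$, the first three are $\tilde O(1/n)$, and the last is $\tilde O(n^{-3/4})$ by (22). Proposition 1 now gives

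$$\Pi\hat A\Pi\simeq n^{-1/2}M+\theta\mathbf s\mathbf s^T.$$

The off-diagonal part of $\hat J$ is $\varsigma^2G^{1/2}\hat AG^{1/2}+\tilde O(1/n)$. Since $\hat A\Pi=\tilde O(n^{-1/2})$, its compression is $\eta(1-c)\Pi\hat A\Pi+\tilde O(1/n)$. On the diagonal, $\hat P_{ii}=c\phi(d_i)$ gives

$$\hat J_{ii}=-cd_i^2u'(d_i)=\eta c-c\phi''(1)(d_i-1)+\tilde O(1/n).$$

Let $H=(\hat J-\eta cI)/(\eta(1-c))=\mathbf e\mathbf e^T+\tilde O(n^{-1/2})$. Let $\hat\Pi$ project onto the orthogonal complement of its top eigenvector. Then $\hat\Pi=\Pi+\tilde O(n^{-1/2})$, and so $\hat\Pi H\hat\Pi=\Pi H\Pi+\tilde O(1/n)$. Altogether,

$$\hat\Pi H\hat\Pi\simeq n^{-1/2}M+\theta\mathbf s\mathbf s^T+\Pi\Lambda\Pi,\qquad\Lambda=-\frac{c\,\phi''(1)}{\eta(1-c)}\operatorname{diag}(d_i-1).\tag{23}$$

When the top eigenvalue of the left side is positive, it equals $(\rho_2-\eta c)/(\eta(1-c))$, with eigenvector $\hat{\mathbf v}$.

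*Step 3: Theorem 2.* Here $\Lambda=0$, and we use the standard rank-one argument [23]. An eigenvalue $z>\|M\|$ of $M+\lambda\mathbf s\mathbf s^T$ is a root of $\lambda\,\mathbf s^T(z-M)^{-1}\mathbf s=1$. By Proposition 2, for $z>2$ this quadratic form tends to $(z-\sqrt{z^2-4})/2$. The top eigenvalue therefore tends to $\zeta(\lambda)$, which is $2$ for $\lambda\le1$ and $\lambda+1/\lambda$ otherwise. With (23), this gives the limit for $\rho_2$.

For $\lambda'\ge0$, testing $M+\lambda'\mathbf s\mathbf s^T$ on $\hat{\mathbf v}$ gives

$$(\lambda'-\lambda)(\mathbf s^T\hat{\mathbf v})^2\le\zeta(\lambda')-\zeta(\lambda)+o_P(1).$$

Let $\lambda'\to\lambda$ from both sides, or from the right if $\lambda=0$. This yields $(\mathbf s^T\hat{\mathbf v})^2\to\zeta'(\lambda)$ and proves Theorem 2. ∎

*Step 4: the diagonal in Theorem 3.* Now $\Pi_u=I$. Since $\mathbf q\perp\mathbf e$ and $\|\mathbf q\|=\tilde O(1)$, the vector $A\mathbf q$ has norm and Lipschitz constant $\tilde O(n^{-1/2})$. Lemma 2(a) gives $\|A\mathbf q\|_\infty=\tilde O(1/n)$. Up to entrywise errors $\tilde O(1/n)$, we thus have

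$$W\mathbf q=c\,\mathbf q,\qquad(I-\eta W)\hat\omega=\Phi(0)=-\frac{\eta\varsigma}c\,\mathbf q,\qquad\hat\omega_i=-\eta(d_i-1).$$

By (16), $d_i-1=\varsigma V_{ii}/(c(1-\eta c))+\tilde O(1/n)$. By Proposition 1, $V_{ii}\simeq(V_0)_{ii}$.

We next show that $\max_i\pm(V_0)_{ii}=(1+o_P(1))a_n$, where $a_n=\sqrt{2\log n/n}$. In law, $(V_0)_{ii}=w_i^\dagger Bw_i$, where $B$ is a fixed bounded real diagonal matrix with $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=n$. Here the $w_i$ are obtained by the Gram–Schmidt process from i.i.d. vectors $g_i\sim\mathcal{CN}(0,I_n/n)$.

Moderate deviations for weighted sums of independent exponential variables give

$$\Pr(\pm g_1^\dagger Bg_1>xa_n)=n^{-x^2+o(1)}\quad\text{for fixed }x>0.\tag{24}$$

Each $(V_0)_{ii}$ has the law of $g_1^\dagger Bg_1/\|g_1\|^2$, and so obeys (24) as well. A union bound gives the upper estimate for the maximum.

For the lower estimate, take $i\le m=n^{1-\delta}$, with $\delta$ small. Let $\Pi_i$ project onto $\{w_1,\dots,w_{i-1}\}^\perp$. The matrix $\Pi_iB\Pi_i-B$ is bounded and independent of $g_i$. Its rank is at most $2m$, and its trace is $-\sum_{j<i}(V_0)_{jj}=\tilde O(mn^{-1/2})$. Also $\|\Pi_ig_i\|^2=1+\tilde O(n^{-\delta})$. By Bernstein's inequality,

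$$(V_0)_{ii}=g_i^\dagger Bg_i+\tilde O(n^{-1/2-\delta/2}).$$

By independence and (24), the maximum over $i\le m$ is at least $(\sqrt{1-\delta}-o_P(1))a_n$. Let $\delta\to0$.

*Step 5: Theorem 3.* Let $L$ be the diagonal matrix with $L_{ii}=-\operatorname{sign}(\phi''(1))\,b_\star(V_0)_{ii}/a_n$. Then $\max_iL_{ii}\to b_\star$. Moreover, $\|L\mathbf e\|+\|L\mathbf s\|\to0$ in probability, because $E(V_0)_{ii}^2=1/(n+1)$. By (23), Step 4 and Proposition 2,

$$\sqrt{n/\log n}\;\hat\Pi H\hat\Pi=b\,\mathbf s\mathbf s^T+L+o_P(1).$$

Up to $o_P(1)$, this matrix is block diagonal on $\mathbb R\mathbf s\oplus\mathbf s^\perp$. The two blocks have top eigenvalues $b$ and $b_\star+o_P(1)$. This gives the limit for $\rho_2$ and both limits for $\mathbf s^T\mathbf v$.

If $b<b_\star$, then $\hat{\mathbf v}^TL\hat{\mathbf v}\to b_\star$. For each $x\in(0,1)$, all but $o_P(1)$ of the squared mass of $\hat{\mathbf v}$ therefore lies on $\{i:L_{ii}\ge xb_\star\}$. By (24) and Markov's inequality, this set has at most $n^{1-x^2+o(1)}$ elements, with probability tending to one. Taking $x$ close to $1$ completes the proof. ∎

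## B. REFERENCES

[1] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *The Annals of Statistics*, vol. 4, 1976.

[2] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *The Annals of Statistics*, vol. 15, 1987.

[3] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," *Journal of Multivariate Analysis*, vol. 139, 2015.

[4] T. Zhang, X. Cheng, and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *Journal of Multivariate Analysis*, vol. 149, 2016.

[5] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167, 2022.

[6] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of Maronna's M-estimator with outliers," in *Proc. IEEE ICASSP*, 2015.

[7] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

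[8] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912, 2018.

[9] C. Louart and R. Couillet, "A concentration of measure and random matrix approach to large dimensional robust statistics," arXiv:2006.09728, 2020.

[10] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *The Annals of Statistics*, vol. 19, 1991.

[11] F. Pascal, Y. Chitour, J.-P. Ovarlez, P. Forster, and P. Larzabal, "Covariance structure maximum-likelihood estimates in compound Gaussian noise: Existence and algorithm analysis," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[12] C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," arXiv:2002.00071, 2020.

[13] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," preprint, 2025.

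[14] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

[15] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electronic Journal of Statistics*, vol. 17, 2023.

[16] D. Peña and V. J. Yohai, "The detection of influential subsets in linear regression by using an influence matrix," *Journal of the Royal Statistical Society B*, vol. 57, 1995.

[17] F. Lin and W. W. Cohen, "Power iteration clustering," in *Proc. ICML*, 2010.

[18] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *The Annals of Probability*, vol. 33, 2005.

[19] J. O. Lee and K. Schnelli, "Extremal eigenvalues and eigenvectors of deformed Wigner matrices," *Probability Theory and Related Fields*, vol. 164, 2016.

[20] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

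[21] B. Bollobás and V. Nikiforov, "Hermitian matrices and graphs: Singular values and discrepancy," *Discrete Mathematics*, vol. 285, 2004.

[22] D. Huang and J. A. Tropp, "Nonlinear matrix concentration via semigroup methods," *Electronic Journal of Probability*, vol. 26, 2021.

[23] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Advances in Mathematics*, vol. 227, 2011.
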